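# No Entropy Needed: The Smallest Singular Value of Extremely Sparse Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embeddings with a constant number of nonzero entries per column are known to perform well on data of high entropy. This work shows what they achieve on arbitrary data. With **two** entries per column and $m=O(k)$ rows, the sparse Johnson–Lindenstrauss matrix has smallest singular value $\Omega(1/\log k)$ and condition number $O(\log^{3/2}k)$ on any fixed $k$-dimensional subspace, with probability $0.99$. The rate $1/\log k$ is optimal for this matrix. For each fixed sparsity $s\ge3$, the same bounds hold with probability $1-o(1)$ once $m/k$ is a constant larger than $s/(s-1)$. Earlier lower bounds at linear dimension needed sparsity of order at least $\sqrt{\log k}$.

The proof has three ingredients:

- (a) an explicit approximate inverse of the sketch, built from walks along hash collisions;
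- (b) a comparison of an arbitrary subspace with a subcritical random graph;
- (c) a cancellation inequality that gives access to moments of order $\log k$.

**2012 ACM Subject Classification** Theory of computation → Random projections and metric embeddings

**Keywords and phrases** Sparse Projections, Subspace Embeddings, Smallest Singular Value, Non-backtracking Walks

## 1 Introduction

The lemma of Johnson and Lindenstrauss [14] says that a random $m\times n$ matrix $A$ nearly preserves the length of a fixed vector. Numerical linear algebra needs this for all vectors of a fixed $k$-dimensional subspace $V\subseteq\mathbb R^n$ at once:

$$\alpha\|x\|_2\le\|Ax\|_2\le\beta\|x\|_2\qquad\text{for all }x\in V.\tag{1}$$

One wants $m=O(k)$ rows. One also wants few nonzero entries per column, since their number $s$ determines the cost of applying $A$.

For the sparse matrices of Kane and Nelson [15], recent work has identified the sparsity that makes $\alpha$ and $\beta$ constant at $m=O(k)$. Heidary [11] obtained both with $s=O(\log k)$. Beretta et al. [1] obtained constant $\alpha$ with $s=O(\sqrt{\log k})$ and showed that this is nearly necessary. For constant $s$, the known embeddings use $m=k^{1+\Omega(1)}$ rows [6, 19]. Huang, Rudelson and Tikhomirov [12] proved that $\alpha\to0$ when $s=O(1)$ and $m=O(k)$, refuting a conjecture from [4]. Yet $s=4$ and $m=2k$ are reliable in experiments [4].

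One explanation for the success of very sparse matrices is that data is dispersed. This was quantified by the ratio $\|x\|_\infty/\|x\|_2$ in [8, 13, 22], and by a Rényi-type entropy by Skorski [21], whose paper is our starting point. Two gaps remain.

1. **Subspaces need not be dispersed.** A column space may contain coordinate vectors, whose entropy is zero. The experiments in [4] succeed even on the span of $e_1,\dots,e_k$.
2. **The worst case at constant sparsity is unknown.** The result of [12] does not say how small $\alpha$ can be. We know of no published bound that excludes $\alpha=k^{-\Omega(1)}$, or even $\alpha=0$, on some subspace.

This leaves the following question.

> **How much does an extremely sparse embedding lose when nothing is assumed about the data?**

## 2 Our Contribution

We show that the loss is logarithmic. For $s=2$, the smallest sparsity that can work, we find the exact order of $\alpha$ and the exact threshold for $m/k$.

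### 2.1 Performance on Arbitrary Subspaces

A *slot* is a pair $a=(i,g)\in[n]\times[s]$, with *coordinate* $i$ and *label* $g$. Our results hold for both constructions of [15]. The first is the one studied in [21], and the second is also called SparseStack.

**Algorithm 1** (Matrix sampler).

1. Independently for each $i\in[n]$, draw rows $h(i,1),\dots,h(i,s)\in[m]$ in one of two ways.
   - *Uniform model:* draw them uniformly without replacement.
   - *Block model:* split $[m]$ into $s$ equal blocks and draw $h(i,g)$ uniformly from block $g$, independently for each $g$.
2. Draw independent uniform signs $\varepsilon(a)$, one for each slot.
3. Set $A_{h(i,g),i}=\varepsilon(i,g)/\sqrt s$. All other entries are zero.

**Theorem 1.** *Fix $s\ge2$ and $0<\rho<1$. There are $c,C,m_0>0$, depending only on $s$ and $\rho$, with the following property. Let $m\ge m_0$, let $n$ be arbitrary, and let $V\subseteq\mathbb R^n$ be any subspace of dimension*

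$$k\le\rho\,(1-1/s)\,m .$$

*Then, with probability at least $1-\delta$,*

$$\frac{c}{\log m}\|x\|_2\le\|Ax\|_2\le C\sqrt{\log m}\,\|x\|_2\qquad\text{for all }x\in V.\tag{2}$$

*Here $\delta=C/\log^2m$ if $s\ge3$. If $s=2$, then $\delta=C_0\rho/(1-\rho)^7$ with an absolute constant $C_0$.*

We also control the whole lower end of the spectrum. Let $N(t)$ be the number of singular values of $A|_V$ that are at most $t$.

**Theorem 2.** *In the setting of Theorem 1, for every $0<t\le1$,*

$$\mathbb E N(t)\le Cm\,e^{-c/t}+Ct^2+\delta .$$

For $s=2$, subspaces spanned by vectors of zero entropy match these bounds.

**Theorem 3.** *Let $s=2$, fix $\rho>0$, and let $V$ be spanned by $k=\lfloor\rho m/2\rfloor$ coordinate vectors. The following hold as $m\to\infty$.*

- *(a) If $\rho<1$, then $\sigma_{\min}(A|_V)\le C/\log m$ with probability $1-o(1)$. Moreover, $\mathbb EN(t)\ge me^{-C/t}$ for $C/\log m\le t\le1$.*
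- *(b) If $\rho<1$, then $A|_V$ has a nonzero kernel with probability $\Omega(\rho^2)$.*
- *(c) If $\rho>1$, then this kernel has dimension $\Omega(m)$ with probability $1-o(1)$.*

**Remark 4 (Two entries per column).** For $s=1$, injectivity on a coordinate subspace already needs $m=\Omega(k^2)$, by the birthday problem. For $s=2$ the threshold is $m=2k$. Above it, Theorem 2 shows that on every subspace only $O(1)$ singular values fall below $c/\log m$, in expectation. Below it, a constant fraction of them can vanish. The upper bound in (2) is optimal up to a factor $\sqrt{\log\log m}$, because among $\Theta(m)$ columns some row receives $\Omega(\log m/\log\log m)$ entries.

**Remark 5 (Role of entropy).** Applying the single-vector bounds of [13, 21] to a net of $V$ requires failure probability $e^{-\Theta(k)}$. At $s=O(1)$ and $m=O(k)$, this asks for dispersion $O(1/k)$ throughout $V$. Theorem 1 shows that dropping the assumption costs only logarithmic factors.

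**Remark 6 (Comparison with rank preservation).** On coordinate subspaces, $m=2k$ is the threshold of cuckoo hashing [20]. Cheung, Kwok and Lau [5] showed that two entries per column and $O(k)$ rows preserve rank when the entries are random elements of a large field. Their algebraic argument does not apply to signs and gives no bound on singular values.

**Remark 7 (Preconditioning).** Let $X$ be an $n\times k$ matrix of rank $k$, take $s=2$ and $m=O(k)$, and let $AX=QR$ be a QR factorization. With probability $0.99$, the matrix $XR^{-1}$ has condition number $O(\log^{3/2}k)$. Forming $AX$ takes two additions per nonzero entry of $X$, up to scaling.

### 2.2 Techniques of Independent Interest

Let $U$ be an $n\times k$ matrix whose columns are an orthonormal basis of $V$. Its rows $u_i\in\mathbb R^k$ satisfy $\sum_iu_iu_i^\top=I$. For a slot $a=(i,g)$ we write $u_a=u_i$.

#### 2.2.1 From Collisions to an Inverse

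For slots $a,b$ put

$$K(a,b)=\frac{\langle u_a,u_b\rangle}{s-1}\cdot\mathbf 1[a,b\text{ have different labels}].$$

Thus $K=UU^\top\otimes\frac{\mathbf 1\mathbf 1^\top-I}{s-1}$ is symmetric, and

$$\|K\|\le1,\qquad \sum_bK(a,b)u_b=u_a.\tag{3}$$

A *walk* of length $\ell$ is a sequence of slots $\gamma=(c_1,\dots,c_\ell)$ that alternates between two kinds of steps.

- For odd $j<\ell$ there is a *collision*: $c_j\ne c_{j+1}$ and $h(c_j)=h(c_{j+1})$.
- For even $j<\ell$ there is an *inner link*: $c_j$ and $c_{j+1}$ have different labels.

The walk *visits* the rows $h(c_1),h(c_3),\dots$, and it is *self-avoiding* if they are distinct. Its weight is

$$w(\gamma)=\prod_{j\le\ell}\varepsilon(c_j)\prod_{j<\ell,\ j\text{ even}}\bigl(-K(c_j,c_{j+1})\bigr).$$

For a family $\mathcal F$ of walks whose lengths have the same parity, define

$$W(\mathcal F)=\sum_{\gamma\in\mathcal F}w(\gamma)\,z(\gamma)\,u_{c_1}^\top,\qquad z(\gamma)=\begin{cases}e_{h(c_\ell)}\in\mathbb R^m,&\ell\text{ odd},\\ u_{c_\ell}\in\mathbb R^k,&\ell\text{ even}.\end{cases}$$

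Fix $T=\lceil4\log m/\log(1/\rho)\rceil$ and let $L\ge1$. A walk of odd length is *$L$-live* if $\ell<2T$ and it visits no row more than $L$ times. It is *$L$-stopped* if it is not $L$-live but becomes so when its last two slots are deleted. Set

$$Z_L=\frac1{\sqrt s}W(L\text{-live walks}),\qquad R_L=\frac1s\sum_{\gamma\ L\text{-stopped}}w(\gamma)\,\varepsilon(c_\ell)\,u_{c_\ell}u_{c_1}^\top .$$

**Lemma 8.** *For every outcome of $h$ and $\varepsilon$ we have $(AU)^\top Z_L+R_L=I$.*

Non-backtracking and self-avoiding walks are established tools for sparse random graphs [3, 16], and the former have been used for smallest singular values [7]. Our walks also move between coordinates through the projection onto $V$, which may be dense and have entries of both signs.

#### 2.2.2 Arbitrary versus Coordinate Subspaces

**Lemma 9.** *Let $H$ be a multigraph, possibly with loops. Prescribe a coordinate $i_v\in[n]$ for each vertex $v$ in a set $S$. Suppose that every other vertex has positive even degree. If $j$ components of $H$ are disjoint from $S$, then*

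$$\Bigl|\sum_{(i_v)_{v\notin S}}\ \prod_{vv'\in E(H)}\langle u_{i_v},u_{i_{v'}}\rangle\Bigr|\le k^{j}.$$

For $S=\emptyset$, equality holds on coordinate subspaces. The lemma therefore plays the role that the comparison with flat vectors plays in [21]. Bounds of this type are due to Mingo and Speicher [17] and to Nelson and Nguyễn [19]. We include a short proof.

#### 2.2.3 Cancellation between Orderings

The rate $1/\log m$ requires moments of order $\log m$. Bounding their terms one at a time fails, because a walk can pass through the same $j$ pieces in $j!$ orders. The next lemma bounds the sum over all orders.

**Lemma 10.** *Let $B$ be a matrix with $\|B\|\le1$, indexed by distinct symbols $x,y,a_1,b_1,\dots,a_j,b_j$. Then*

$$\Bigl|\sum B(x,a_1')B(b_1',a_2')\cdots B(b_j',y)\Bigr|\le1,$$

*where $(a_1',b_1'),\dots,(a_j',b_j')$ runs over all $2^jj!$ ways to order and orient the pairs $\{a_l,b_l\}$.*

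The proof adapts the random-sign argument behind Gurvits's bound on the permanent of a contraction [10]. The main work lies in applying it inside the moment expansion (Section 4.5).

### 2.3 Proof Outline

Adding new coordinates and enlarging $V$ can only increase $N(t)$ and $\|A|_V\|$. We may therefore assume $\sqrt m\le k\le\rho(1-1/s)m$. By Lemma 8, it is enough to show that $Z_L$ is not large and that $R_L$ is small.

**Proposition 11.** *There is an absolute constant $c_0>0$ with the following property. Fix a set of lengths of equal parity, all at most $2T+1$, and let $\mathcal F$ consist of all self-avoiding walks with these lengths. Then $W=W(\mathcal F)$ satisfies*

$$\mathbb E\operatorname{tr}\bigl[(W^\top W)^q\bigr]\le m\,(Cq)^{2q}\qquad\text{for all integers }1\le q\le c_0\log m .$$

**Proposition 12.** *If $s=2$, then $\mathbb E\|R_1\|_F^2\le C_1\rho/(1-\rho)^7$ with an absolute constant $C_1$. If $s\ge3$ and $L=\lceil\sqrt{\log m}\,\rceil$, then*

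$$\mathbb E\|R_L\|_F^2\le Ce^{-cL},\qquad \mathbb E\|Z_L-Z_1\|_F^2\le C .$$

Both are proved by expanding the moments over graphs. Each additional step along a path costs a factor $\rho$, and each independent cycle costs about $1/m$.

### 2.4 Organization

Section 3 sets up the expansion. Section 4 proves the lemmas and both propositions, and Section 5 lists open problems. Appendix A proves Theorem 3. Appendix B derives Theorems 1 and 2.

## 3 Preliminaries

### 3.1 Basic Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $m$ is large in terms of $s$ and $\rho$. Constants $c,C$ may change from line to line, and $\Lambda$ denotes a quantity of the form $(\log m)^{O(1)}$. In Sections 4.3 and 4.4 the constants depend only on $s$. Elsewhere they may also depend on $\rho$.

### 3.2 Patterns and Their Graphs

Let $q\le c_0\log m$. Let $\mathcal F$ be a family of walks of length at most $2T+1$, defined by conditions on the length and on which visits are to the same row. All our families are of this kind.

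Expanding $\operatorname{tr}[(W^\top W)^q]$ gives a sum over $2q$ walks, indexed cyclically, of

$$\prod_{p=1}^{2q}w(\gamma_p)\prod_{j=1}^q\langle z(\gamma_{2j-1}),z(\gamma_{2j})\rangle\,\langle u_{c_1(\gamma_{2j})},u_{c_1(\gamma_{2j+1})}\rangle.\tag{4}$$

Averaging over the signs leaves the terms in which every slot occurs an even number of times.

Suppose that such a term has $\nu$ distinct slots, so $\nu\le\log^3m$. Name them $1,\dots,\nu$ in any of the $\nu!$ ways, and call the names *edges*. The *pattern* of the term records the $2q$ walks as sequences of edges. It also records the partition of the edges into *buckets*, where two edges share a bucket when their slots have the same row.

Each inner product of two $u$'s displayed in (4) joins two edges, which may coincide. Call such a pair an *end link*. The inner links and the end links form a multigraph whose vertices are the edges. Every occurrence of an edge supplies exactly one end of a link, so all degrees in this multigraph are even. Its connected components are called *nodes*.

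The *graph* $\Gamma$ of the pattern is the bipartite multigraph on nodes and buckets in which each edge joins its node to its bucket. Each $\gamma_p$ becomes a non-backtracking walk in $\Gamma$, meaning that consecutive edges differ. These walks cover $\Gamma$, and consecutive walks share an endpoint, so $\Gamma$ is connected. We call the $2q$ shared endpoints *marks* and regard their sequence as part of $\Gamma$. Every walk starts at a node, so some node is marked.

We use the following notation.

- $\mu$ is the number of nodes, and $d_v$ is the degree of a node $v$.
- $\chi$ is the number of edges outside a spanning tree of $\Gamma$, and $\chi'=\max(\chi-1,0)$.
- A vertex is *ordinary* if it is unmarked and has degree two. Otherwise it is *special*.

The two edges at an ordinary node are joined by at least two inner links.

Suppressing the ordinary vertices leaves the *kernel* of $\Gamma$, whose edges we call *segments*. Every leaf of $\Gamma$ is marked, so unmarked kernel vertices have degree at least three. Counting degrees gives

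$$\#\text{segments}\le4q+3\chi,\qquad D:=\sum_{\text{special nodes }v}d_v\le8q+6\chi.\tag{5}$$

To recover a term from its pattern, choose distinct rows for the buckets, and choose a label $g_e$ and a coordinate $i_e$ for each edge $e$. Write $r_e$ for the row of $e$. In both models, $p(g,r)=\Pr[h(1,g)=r]$ satisfies

$$\sum_rp(g,r)=1,\qquad\sum_gp(g,r)=s/m.\tag{6}$$

We consider only choices with all $p(g_e,r_e)>0$. For a set $B$ of edges, put $\omega(B)=0$ if two of them have the same label. Otherwise put

$$\omega(B)=\frac{\Pr[h(1,g_e)=r_e\text{ for all }e\in B]}{\prod_{e\in B}p(g_e,r_e)} .$$

Then $0\le\omega\le2$, and $\omega=1$ on singletons. Let $\Omega(i)$ be the product of $\omega(B)$ over the classes $B$ of edges with equal coordinate. It vanishes unless the slots $(i_e,g_e)$ are distinct. Independence of the columns gives

$$\mathbb E\operatorname{tr}\bigl[(W^\top W)^q\bigr]=\sum_\nu\frac1{\nu!}\sum_{\pi\text{ on }[\nu]}\operatorname{val}(\pi),\tag{7}$$

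where $\pi$ runs over patterns and

$$\operatorname{val}(\pi)=\sum_{g,r}\prod_ep(g_e,r_e)\sum_i\Omega(i)\prod_{\text{inner }ef}\bigl(-K((i_e,g_e),(i_f,g_f))\bigr)\prod_{\text{end }ef}\langle u_{i_e},u_{i_f}\rangle.\tag{8}$$

### 3.3 Combinatorial Techniques

**Proposition 13.** *Fix a spanning tree of a connected multigraph. A non-backtracking walk is determined by its endpoints and the sequence of oriented non-tree edges that it crosses. Between two visits to the same vertex it crosses a non-tree edge. If there is only one non-tree edge, the walk always crosses it in the same direction.*

All three statements hold because a non-backtracking walk in a tree is the unique path between its endpoints.

**Proposition 14.** *A loopless multigraph with $j\ge2$ vertices and at least $2j-2$ edges has a subgraph on at least two vertices that contains two edge-disjoint spanning trees.*

*Proof.* Take a minimal set of $j'\ge2$ vertices spanning at least $2j'-2$ edges, and keep exactly $2j'-2$ of these edges. Any $j''\ge1$ of its vertices then span at most $2j''-2$ edges. By the theorem of Nash-Williams [18], such a multigraph is a union of two forests. Each forest must have $j'-1$ edges, so both are spanning trees. ∎

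## 4 Proofs

### 4.1 The Approximate Inverse

*Proof of Lemma 8.* Row $r$ of $AU$ is $y_r=s^{-1/2}\sum_{h(b)=r}\varepsilon(b)u_b$. By (3), every slot $a$ satisfies

$$\varepsilon(a)u_a=\sqrt s\,y_{h(a)}-\sum_{b\ne a,\ h(b)=h(a)}\ \sum_{a'}\varepsilon(b)K(b,a')\,u_{a'} .$$

For a walk $\gamma$ of odd length, put $f(\gamma)=w(\gamma)\varepsilon(c_\ell)u_{c_\ell}u_{c_1}^\top$. Taking $a=c_\ell$ gives

$$f(\gamma)=\sqrt s\,w(\gamma)\,y_{h(c_\ell)}u_{c_1}^\top+\sum_{\gamma'}f(\gamma'),$$

where $\gamma'$ runs over the extensions of $\gamma$ by two slots. Sum this over all $L$-live walks. Each live walk of length at least three appears once on each side and cancels. The left side becomes $\sum_au_au_a^\top=sI$, and the right side becomes $s(AU)^\top Z_L+sR_L$. ∎

### 4.2 Two Bounds from Random Signs

*Proof of Lemma 9.* Identify all vertices of $S$ and take an Euler tour of each component. This splits $E(H)$ into $j$ closed trails that avoid $S$, and trails that meet $S$ exactly at their two ends.

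Suppose that the trails pass $d$ times through a vertex $v\notin S$. Draw independent uniform vectors $\xi_1,\dots,\xi_{d-1}\in\{\pm1\}^n$, and let $\xi_d$ be their entrywise product, which is the all-ones vector if $d=1$. Then

$$\mathbb E\,\xi_1(i_1)\cdots\xi_d(i_d)=\mathbf 1[i_1=\dots=i_d].$$

Assign to the $l$-th passage the $k\times k$ matrix $\sum_i\xi_l(i)u_iu_i^\top$, which has norm at most one. Do this independently for all $v\notin S$.

The sum in the lemma is now the expectation of a product over trails. A closed trail contributes the trace of a product of contractions, which has absolute value at most $k$. Any other trail contributes $u_i^\top Qu_{i'}$ for a contraction $Q$, which has absolute value at most one. ∎

*Proof of Lemma 10.* For independent uniform signs $\xi_l$, let $J=\sum_l\xi_l(e_{a_l}e_{b_l}^\top+e_{b_l}e_{a_l}^\top)$. Then $\|J\|\le1$. Consider

$$\mathbb E\bigl[\xi_1\cdots\xi_j\,\bigl(B(JB)^j\bigr)(x,y)\bigr].$$

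A term of the expansion survives only if each pair is used an odd number of times. There are $j$ pairs and $j$ uses, so each is used exactly once. The expectation therefore equals the sum in the lemma, and its integrand is bounded by one. ∎

### 4.3 The Value of One Pattern

**Lemma 15.** *Fix a pattern, its rows, and labels that differ on the two edges of every ordinary node. Prescribe the coordinates of a set $S$ of edges. Then*

$$\Bigl|\sum_{(i_e)_{e\notin S}}\Omega(i)\prod_{\text{links }ef\not\subseteq S}\langle u_{i_e},u_{i_f}\rangle\Bigr|\le C^q\Lambda^{\chi'}k^\mu\prod_{\text{nodes }v}(d_v-1)! .$$

*Proof.* Define cumulants $\kappa$ by $\omega(B)=\sum_\tau\prod_{B'\in\tau}\kappa(B')$, where $\tau$ runs over partitions of $B$. Then

$$\Omega(i)=\sum_{\tau\text{ partition of }[\nu]}\ \prod_{B\in\tau}\kappa(B)\,\mathbf 1[i\text{ is constant on }B].$$

Möbius inversion gives $\kappa(B)=\sum_\tau(-1)^{|\tau|-1}(|\tau|-1)!\prod_{B'\in\tau}\omega(B')$. A $d$-element set has at most $2^dd!$ ordered partitions, and at most $2^dd!$ partitions into ordered lists. Hence $|\kappa(B)|\le4^{|B|}|B|!$, and every set $B$ of $d$ edges satisfies

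$$\Phi(B):=\sum_{\tau\text{ partition of }B}\ \prod_{B'\in\tau}|\kappa(B')|\le8^dd! .$$

At an ordinary node, $\Phi=1+|\omega-1|$. This is at most $1+\frac1{m-1}$ if the node is adjacent to two different buckets, and at most $2$ otherwise. The latter happens for at most $\chi$ nodes. The product of $\Phi$ over all ordinary nodes is thus at most $2^{\chi+1}$.

Suppose that contracting the blocks of $\tau$ joins the $\mu$ nodes into $\mu-j$ groups. Contraction keeps degrees even. Lemma 9 therefore bounds the corresponding sum over coordinates by $k^{\mu-j}$.

There are at most $\nu^{2j}$ such groupings. For each of them, the total absolute weight of the partitions $\tau$ is at most the product of $\Phi$ over the groups. A group has at most $j+1$ nodes, so a group of total degree $d$ has $\Phi\le(8(j+1))^d\prod_vd_v!$. At most $2j$ nodes lie in groups with more than one node. The left side of the lemma is therefore at most

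$$2^{\chi+1}k^\mu\prod_{\text{special }v}d_v!\ \sum_{0\le j<\mu}\Bigl(\frac{4\nu^2}{k}\Bigr)^j\bigl(8(j+1)\bigr)^{D+4j}.$$

By (5) and $j+1\le\min(2^j,\nu)$, we have $(j+1)^{D+4j}\le2^{(8q+6)j}\nu^{6\chi'+4j}$. Choose $c_0$ so that $2^{8q}\le m^{1/4}$. Since $k\ge\sqrt m$ and $\nu\le\log^3m$, the sum over $j$ is at most $2\cdot8^D\nu^{6\chi'}$. Finally, use $d_v!\le2^{d_v}(d_v-1)!$ at the special nodes. ∎

**Lemma 16.** *Every pattern $\pi$ with graph $\Gamma$ satisfies*

$$|\operatorname{val}(\pi)|\le b(\Gamma):=C^q\Lambda^{\chi'}m^{1-\chi}\rho^\mu\prod_{\text{nodes }v}(d_v-1)! .$$

*If $q=1$ and the walks have odd lengths $\ell_1,\ell_2$, the bound holds with the additional factor $(s-1)^{-x}$, where $x=(\ell_1+\ell_2)/2-\nu\ge0$.*

*Proof.* Apply Lemma 15 to (8) with $S=\emptyset$. From the inner links, keep a factor $(s-1)^{-2}$ at each ordinary node, together with the condition that its two labels differ.

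It remains to sum $\prod_ep(g_e,r_e)$ over labels and rows. We may drop the condition that the rows be distinct. Root a spanning tree at a marked node. Using (6), sum first over the non-tree edges and then from the leaves toward the root.

- The label of a non-tree edge contributes at most $s/m$.
- The label of the parent edge of a node contributes at most $s/m$.
- The row of a bucket and the label of its parent edge together contribute the number of permitted labels. This is $s-1$ if the parent is ordinary, and at most $s$ otherwise.

Let $\mu_0$ be the number of ordinary nodes, so that $\mu-\mu_0\le D$. Including the factor $k^\mu$ from Lemma 15, we obtain

$$k^\mu(s/m)^{\mu-1+\chi}s^D(s-1)^{-\mu_0}\le C^{q+\chi}m^{1-\chi}\rho^\mu ,$$

because $ks/m\le\rho(s-1)$.

For the last claim, there are $(\ell_1+\ell_2)/2-1$ inner links, each with a factor $(s-1)^{-1}$. We used only $2\mu_0\le\nu$ of these factors, so at least $x-1$ remain. ∎

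### 4.4 Counting Graphs

**Lemma 17.** *Let $0<\theta<1$ and $\chi\le\log^3m$. Summing over the marked graphs $\Gamma$ of patterns with these values of $q$ and $\chi$,*

$$\sum_\nu\frac1{\nu!}\sum_{\Gamma\text{ on }[\nu]}\theta^\mu\prod_{\text{nodes }v}(d_v-1)!\le\frac{\theta}{(1-\theta)^{4q+3\chi}}\,(Cq)^{2q}\Lambda^{\chi'} .$$

*Proof.* A *map* is a graph with a cyclic order on the edges at each vertex. The graph $\Gamma$ can be made into a map in at least $\prod_v(d_v-1)!$ ways. Each isomorphism type of marked map has at most $\nu!$ namings of its edges. It therefore suffices to sum $\theta^\mu$ over these types.

Put $y=4q+3\chi$. By (5), the following choices determine a type.

- The kernel, as a map. It is a plane tree with $\chi$ further edges inserted, which gives at most $4^{y+1}(2y)^{2\chi}$ choices.
- Which kernel vertices are nodes: at most $2^{y+1}$ choices.
- The positions of the marks: at most $(y+1)^{2q}\le(5q)^{2q}e^{2\chi}$ choices.
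- The number of ordinary nodes on each segment.

Some special vertex is a node, so the sum of $\theta^\mu$ over the last choice is at most $\theta(1-\theta)^{-y}$. Finally, $C^\chi(2y)^{2\chi}\le C^q\Lambda^{\chi'}$. ∎

### 4.5 High Moments

**Lemma 18.** *Let $\mathcal F$ be as in Proposition 11. If $c_0$ is small enough, then every marked graph $\Gamma$ on $[\nu]$ satisfies*

$$\Bigl|\sum_{\pi\text{ with graph }\Gamma}\operatorname{val}(\pi)\Bigr|\le m^{\chi/4}\,b(\Gamma).$$

*Proof.* If $\chi=0$, the marks determine the pattern and Lemma 16 applies. Let $\chi\ge1$. We divide the patterns into at most $m^{\chi/10}$ classes and show that each class contributes at most $m^{\chi/20}b(\Gamma)$.

**Step 1: edge sets and bridges.** A self-avoiding walk visits each bucket at most once, so it repeats no edge. Its endpoints prescribe the parity of its degree at every vertex. Hence there are at most $2^\chi$ choices for its edge set. The edge set determines the collisions. What remains is to pair up the edges of the walk at each node. For this purpose, treat the start of the walk as an extra pendant bridge, and likewise its end if that is a node.

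Call an edge of $\Gamma$ *cyclic* if it is not a bridge. Let $\mathcal B$ be the set of cyclic edges whose node has at least three cyclic edges. In the subgraph formed by the cyclic edges, all degrees are at least two and $\sum(\deg-2)\le2\chi$. Therefore $|\mathcal B|\le6\chi$.

A walk enters and leaves each 2-edge-connected component of $\Gamma$ at most once. In a component with $j$ independent cycles, every vertex has at most $2j$ cyclic edges. The partners of the entering and leaving bridges can thus be chosen in at most $(2j+1)^2\le9^j$ ways. After these choices, the pairing is forced at every node with at most two cyclic edges.

So at most $18^{2q\chi}$ choices specify the whole pattern, except for the inner links with both ends in $\mathcal B$.

**Step 2: clusters.** We maintain a partition of $\mathcal B$ into *clusters*, starting from singletons. In round $p=1,\dots,2q$, examine the inner links of $\gamma_p$ with both ends in $\mathcal B$. Call such a link *free* if its ends lie in one cluster at the start of the round, and *recorded* otherwise.

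Then consider the multigraph on the clusters formed by all links recorded so far that join different clusters. While some set of at least two clusters carries two disjoint spanning trees of this multigraph, merge that set, choosing it by a fixed rule. This ends the round.

The procedure has three properties.

- The clusters in every round depend only on the recorded links.
- Each cluster is spanned by two disjoint trees of recorded links, by induction on the mergers.
- At the end of a round, any $j\ge2$ clusters have fewer than $2(j-1)$ recorded links between them, by Proposition 14.

We now count the recorded links. First consider a link that becomes internal to a cluster in the round in which it is recorded. Charge it to the end that lay in the smaller cluster at the start of that round. The cluster of this edge at least doubles during the round, and the edge lies in only one link of $\gamma_p$. There are therefore at most $|\mathcal B|\log_2|\mathcal B|$ such links.

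Next, a cluster formed from $j$ clusters of the previous round absorbs fewer than $2(j-1)$ older links. This accounts for at most $2|\mathcal B|$ links in total. At most $2|\mathcal B|$ further links are never absorbed.

Thus there are $O(\chi\log\log m)$ recorded links. Each is specified by its walk and its two ends, in at most $\Lambda$ ways. The number of possible records is at most $\exp(C\chi(\log\log m)^2)\le m^{\chi/20}$.

Call a final cluster *large* if it has at least $120$ edges. There are at most $\chi/20$ large clusters. Let $S$ be their union. The free links outside $S$ can be specified in at most $120^{6\chi}$ ways per walk.

A *class* consists of the patterns that agree in all the data specified so far, that is, in everything except the free links inside $S$. For small $c_0$, the number of classes is at most

$$(18\cdot120^6)^{2q\chi}\,m^{\chi/20}\le m^{\chi/10}.$$

**Step 3: summing over a class.** Take one pattern of the class and cut each $\gamma_p$ at its free links inside $S$. Keep the first and last pieces in place. Order and orient the middle pieces in any way such that each new link joins two edges of one cluster, as the clusters stood at the start of round $p$.

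Every middle piece begins and ends with a collision. The result is therefore again a self-avoiding walk, with the same length, edge set and endpoints. Its new links are free, so the records and clusters are unchanged. The nodes are unchanged too, because each cluster is connected by recorded links. Conversely, every pattern of the class arises in this way. Hence the class is the Cartesian product, over $p$, of these sets of rearrangements.

Fix the labels and rows, and fix the coordinates on $S$. We may assume that the slots on $S$ are distinct, since otherwise $\Omega=0$. Suppose that $\gamma_p$ was cut at least once. Restrict $-K$ to the slots at its cuts, and replace by zero the entries between different clusters of round $p$. The resulting matrix $B$ is block diagonal, and its blocks are principal submatrices of $-K$. So $\|B\|\le1$ by (3).

By Lemma 10, the sum over the rearrangements of $\gamma_p$ of the product of the new link factors has absolute value at most one. This sum does not depend on the coordinates outside $S$. All other factors in (8) are the same throughout the class.

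Now sum over the coordinates outside $S$ using Lemma 15, whose bound is uniform in the coordinates on $S$. Then take absolute values and sum over the coordinates on $S$. Among the remaining links inside $S$, keep two disjoint spanning trees $\mathcal T_1,\mathcal T_2$ of each large cluster and bound the others by one. By Cauchy–Schwarz, a large cluster contributes at most

$$\Bigl(\sum_i\prod_{ef\in\mathcal T_1}\langle u_{i_e},u_{i_f}\rangle^2\Bigr)^{1/2}\Bigl(\sum_i\prod_{ef\in\mathcal T_2}\langle u_{i_e},u_{i_f}\rangle^2\Bigr)^{1/2}\le k .$$

The last inequality follows by removing leaves, since $\sum_j\langle u_i,u_j\rangle^2=\|u_i\|_2^2\le1$ and $\sum_i\|u_i\|_2^2=k$.

No edge of an ordinary node lies in $\mathcal B$. The sum over labels and rows is therefore bounded exactly as in Lemma 16. The class contributes at most $k^{\chi/20}b(\Gamma)\le m^{\chi/20}b(\Gamma)$. ∎

*Proof of Proposition 11.* Combine (7), Lemma 18, and Lemma 17 with $\theta=\rho$:

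$$\mathbb E\operatorname{tr}\bigl[(W^\top W)^q\bigr]\le m\,(Cq)^{2q}\sum_{\chi\ge0}\bigl(\Lambda m^{-3/4}\bigr)^\chi\le2m\,(Cq)^{2q}.$$

The factor $2$ is absorbed into $C$. ∎

### 4.6 Second Moments

*Proof of Proposition 12.* Put $L=1$ if $s=2$. Let $F=\sum_{\gamma\ L\text{-stopped}}w(\gamma)e_{c_\ell}u_{c_1}^\top$, a matrix whose rows are indexed by slots. The matrix with columns $\varepsilon(a)u_a$ has norm $\sqrt s$, so $\|R_L\|_F\le\|F\|_F$.

The expectation $\mathbb E\|F\|_F^2$ is the sum (7) for $q=1$ and stopped walks, restricted to patterns whose two walks end with the same edge. Similarly, $s\,\mathbb E\|Z_L-Z_1\|_F^2$ is the sum (7) for $q=1$ and the $L$-live walks that repeat a row. We bound both sums term by term with Lemmas 16 and 17.

*Case $\chi=0$.* A walk in a tree repeats no bucket, so this case contributes nothing to $Z_L-Z_1$. A stopped walk must have length $2T+1$, so $\mu>T$ and $\rho^\mu\le m^{-2}\rho^{\mu/2}$. Each marked tree carries at most one pattern. Lemma 17 with $\theta=\sqrt\rho$ gives a total of $O(1/m)$.

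*Case $\chi\ge2$.* A walk visits each bucket at most $L+1$ times, so it crosses each edge at most $L+1$ times. By Proposition 13, a marked graph carries at most $(2\chi+1)^{2(L+1)\chi}\le m^{\chi/4}$ patterns. The total is at most

$$Cm\sum_{\chi\ge2}\bigl(\Lambda m^{-3/4}\bigr)^\chi\le m^{-1/3}.$$

*Case $\chi=1$ and $s=2$.* The same count gives at most $81$ patterns per graph. Here $\chi'=0$, so the total is at most an absolute constant times $\rho/(1-\rho)^7$. For large $m$ this absorbs the other two cases.

*Case $\chi=1$ and $s\ge3$.* Suppose that the walks cross the non-tree edge $j_1$ and $j_2$ times. By Proposition 13, a marked graph carries at most four patterns for each pair $(j_1,j_2)$. Every edge occurs at least twice, so the quantity $x$ of Lemma 16 satisfies

$$x\ge(j_1+j_2)/2-1 .$$

Consequently, the sum of $2^{-x/2}$ over the patterns on one graph is $O(1)$. Lemmas 16 and 17 now give $\mathbb E\|Z_L-Z_1\|_F^2\le C$.

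For stopped walks there is a further gain. If the first walk visits some row $L+1$ times, then $j_1\ge L$, so $x\ge L/2-1$. Otherwise it has length $2T+1$, so $x+\nu\ge T\ge L$. By (5) we have $\nu\le2\mu+14$. In both cases $x+2\mu\ge L/2-14$, and therefore

$$\rho^\mu2^{-x}\le Ce^{-cL}\rho^{\mu/2}2^{-x/2}.$$

Lemma 17 with $\theta=\sqrt\rho$ gives a total of at most $Ce^{-cL}$. ∎

## 5 Conclusion

Two random signs per column embed every subspace into linear dimension with polylogarithmic distortion, whatever the entropy of its vectors. For $s=2$, the threshold, the order of the smallest singular value, and the order of the exponent in Theorem 2 are optimal. We do not claim optimality for $s\ge3$, where two questions remain.

- The obstruction of [12] has order $\sqrt{\log\log m/\log m}$, while our lower bound is $c/\log m$. Which is the true worst case?
- Can the threshold $s/(s-1)$ be lowered, for all subspaces, to the full-rank threshold of coordinate subspaces?

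## A Optimality for Two Entries per Column

*Proof of Theorem 3.* View the $k$ columns as independent random edges on the vertex set $[m]$. In the block model this multigraph is bipartite.

(a) Let $X$ count the components that are paths with $\ell$ edges, where $1\le\ell\le\log m$. After a change of signs, the Gram matrix of such a path is tridiagonal, with $1$ on the diagonal and $-1/2$ beside it. Its least eigenvalue is $1-\cos\frac{\pi}{\ell+1}\le9/\ell^2$. Different components use disjoint rows, so $N(3/\ell)\ge X$.

Choose the vertices and the columns of the path, and require all other columns to avoid these vertices. This gives

$$\mathbb EX\ge\frac12\Bigl(\frac m3\Bigr)^{\ell+1}\Bigl(\frac k2\Bigr)^\ell\Bigl(\frac2{m^2}\Bigr)^\ell\Bigl(1-\frac{2(\ell+1)}m\Bigr)^k\ge me^{-C\ell}.$$

Taking $\ell=\lceil3/t\rceil$ proves the bound on $\mathbb EN(t)$.

Resampling one column changes $X$ by at most $4$, so $\operatorname{Var}X=O(m)$ by the Efron–Stein inequality. For $\ell=\lfloor c\log m\rfloor$ with $c$ small, we have $\mathbb EX\ge m^{3/4}$. Chebyshev's inequality then gives $X>0$ with probability $1-o(1)$.

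(b) Two given columns agree up to sign with probability at least $1/m^2$. These $\binom k2$ events are pairwise independent, so the second moment method gives the claim.

(c) The average degree tends to $\rho>1$. With probability $1-o(1)$, the giant component then has $\Omega(m)$ more edges than vertices; see [9], and [2] for the bipartite case. The rank of its columns is at most its number of vertices. ∎

## B Concluding the Main Theorems

*Proof of Theorem 2.* Take $L=1$ if $s=2$, and $L=\lceil\sqrt{\log m}\,\rceil$ otherwise. Put $Y=AU$ and $\Delta=Z_L-Z_1$. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $Y$ with singular value at most $t$. Then $\|Y\Pi\|\le t$, and Lemma 8 gives

$$\Pi=Z_1^\top Y\Pi+\Delta^\top Y\Pi+R_L^\top\Pi .$$

The left side has $N(t)$ singular values equal to one. By Weyl's inequalities, the three summands have between them at least $N(t)$ singular values that are at least $1/3$. Hence, for every $q\ge1$,

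$$N(t)\le(3t)^{2q}\operatorname{tr}\bigl[(Z_1^\top Z_1)^q\bigr]+9t^2\|\Delta\|_F^2+9\|R_L\|_F^2 .$$

The $1$-live walks are exactly the self-avoiding walks of odd length less than $2T$. Let $q_0=\lfloor c_0\log m\rfloor$. With suitable constants in the definition of $\delta$, Propositions 11 and 12 yield

$$\mathbb EN(t)\le m\,(C_2tq)^{2q}+Ct^2+\delta/4\qquad\text{for }1\le q\le q_0 .$$

Choose $c_2>0$ with $C_2c_2\le e^{-2/c_0}$, and take $q=\min(\lfloor c_2/t\rfloor,q_0)$. If $q=q_0$, the first term is at most $1/m$. If $1\le q<q_0$, it is at most $Cme^{-c/t}$. If $q=0$, we use the trivial bound $N(t)\le m$. In all cases,

$$\mathbb EN(t)\le Cme^{-c/t}+Ct^2+1/m+\delta/4.\tag{9}$$

For large $m$ this implies the theorem. ∎

*Proof of Theorem 1.* Take $t=c'/\log m$ with $c'$ small. The right side of (9) is then at most $\delta/2$. By Markov's inequality, the lower bound in (2) fails with probability at most $\delta/2$.

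For the upper bound, let $\mathcal F$ consist of all walks of length two. They are self-avoiding, and

$$W(\mathcal F)=\sum_{a\ne b,\ h(a)=h(b)}\varepsilon(a)\varepsilon(b)\,u_bu_a^\top=s\,(Y^\top Y-I).$$

Proposition 11 with $q=q_0$ and Markov's inequality give $\|Y\|^2\le C\log m$, except with probability $1/m\le\delta/2$. ∎
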